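# Irrelevance through a Statistic: All the Asymmetric Graphoid Properties for Sets of Desirable Gambles without Null States

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moral proved that his strong form of epistemic irrelevance has seven of the ten direct and reverse graphoid properties. We relax his definition by letting a statistic of the conditioning variable take the place of that variable. On finite spaces, if no state has upper probability zero, the new relation lies between strong and ordinary epistemic irrelevance and has all ten properties. For an arbitrary coherent set, the same definition applied to its credal set has the eight semigraphoid properties and implies irrelevance under regular conditioning. We also prove two results about Moral's own relation. It satisfies reverse intersection when the conditional sets involved have no null values. Its symmetrical version is a graphoid for every coherent set on variables with at least two values.

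**Keywords.** Desirable gambles, imprecise probabilities, epistemic irrelevance, graphoid axioms, sufficiency.

## 1 Introduction

Epistemic irrelevance is not symmetrical. Each of the five axioms of redundancy, decomposition, weak union, contraction and intersection therefore has a direct and a reverse version. We call these the ten graphoid properties. Leaving out the two versions of intersection gives the eight semigraphoid properties.

The ordinary, or *weak*, concept of irrelevance [13] asks that observing a variable should leave a conditional model unchanged. Cozman and Walley [5] showed that it violates contraction. Moral [12] introduced a *strong* concept, which also requires the joint set of gambles to be a natural extension of marginal and conditional information. He proved all the properties except direct redundancy, direct weak union and reverse intersection. So neither concept supports a derivation that uses direct weak union and then contraction.

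Cozman has studied several further variants [3, 4]. De Bock and de Cooman [7] obtained all the direct and reverse properties for a graphical separation criterion, which is sound for the irrelevant natural extension of a credal network. That result concerns a particular joint model built from a graph. We know of no earlier relation between strong and weak irrelevance that has the eight semigraphoid properties for general joint models.

This paper gives such a relation. A state is called *null* if its upper probability is zero. All spaces are finite, and the results are as follows.

1. If there are no null states, a relation lying between strong and weak irrelevance has all ten properties (Theorems 2 and 3). This covers every coherent set generated by finitely many gambles. For no such relation can symmetry be added or the hypothesis be dropped (Examples 2 and 3).
2. For every coherent set, a relation lying between strong irrelevance and irrelevance under regular conditioning has the eight semigraphoid properties. For a precise probability it is stochastic conditional independence (Theorems 2 and 3).
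3. Strong irrelevance itself satisfies reverse intersection when the conditional sets in the premises have no null values (Theorem 4).
4. Strong irrelevance in both directions is a graphoid for every coherent set, provided each variable has at least two values (Theorem 5).

The main tool is Theorem 1, about events on which a set of gambles splits into a conditional part and a remainder. Splitting is a one-event form of marginal extension [13] and of rectangularity [9]. The theorem is an analogue of Gorman's result on overlapping separable sets [10] and of the three modules theorem [1], from which we take the word *module*. Its proof separates a precise case from a vacuous one. Hu [11] found such a dichotomy for two mutually independent variables under a sublinear expectation. The link between independence and sufficiency is classical [6], and so is the use of alternating conditional expectations to combine sufficient statistics [2].

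Section 2 develops modules and defines the new relation. Section 3 proves the graphoid properties and shows their limits. Section 4 treats the symmetrical version, and Section 5 concludes.

## 2 Sets of Desirable Gambles

We consider finitely many variables, each with finitely many values. The letters $X,Y,Z,W,V$ denote groups of variables, possibly empty. Groups occurring in one statement are disjoint. The set of values of $X$ is $U_X$, and $U$ is the set of joint values, or *states*. A gamble is a real function, and $1_E$ is the indicator of $E$. We write $\{x,z\}$ for the event $X=x,Z=z$, and $1_{x,z}$ for its indicator.

A set $\mathcal D$ of gambles on $U$ is *coherent* if it excludes $0$, contains every nonzero $f\ge0$, and is closed under sums and positive multiples. It is *vacuous* if it contains only nonnegative gambles. Its credal set is
$$\mathcal M=\{p: E_p[f]\ge 0\text{ for all } f\in\mathcal D\}.$$
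A state or value is *null* if every $p\in\mathcal M$ gives it probability zero. By convexity, there are no null states exactly when $\mathcal M$ has a strictly positive member. This holds whenever $\mathcal D$ is the natural extension of finitely many gambles [8, Lemma 2].

To treat two situations together, we use the word *cone* for a convex cone $P$ of gambles on a nonempty set $\Omega\subseteq U$ such that:

- $P$ contains every $f\ge0$, and no $f\le 0$ other than $0$;
- $P$ is closed or pointed, where pointed means $P\cap -P=\{0\}$.

Raising the values of a gamble in $P$ keeps it in $P$. The cone is *full* if some strictly positive probability on $\Omega$ gives nonnegative expectation to all its members.

A coherent set determines two cones.

- $\mathcal D^0=\mathcal D\cup\{0\}$ is a pointed cone on $U$. It is full exactly when there are no null states.
- $\mathcal D^a=\{f:E_p[f]\ge0\text{ for all }p\in\mathcal M\}$, the cone of almost desirable gambles, is taken on the set of non-null states. It is closed and always full.

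### 2.1 Marginalization and Conditioning

The marginal $P(V)$ consists of the gambles of $P$ that depend only on $V$. It is a cone on the projection $\Omega_V$ of $\Omega$, and it is full if $P$ is. We put $\mathcal D(Y|z)=\{g\text{ on }U_Y:1_zg\in\mathcal D\}$.

For a nonempty event $E$, let $P_E$ be the set of gambles of $P$ that vanish outside $E$. We call it the cone of $E$. Let $\mathcal M_E$ be the set of probabilities on $E$ that give nonnegative expectation to all of $P_E$. It is compact, and it is nonempty by separation. If $E\subseteq H$, $p\in\mathcal M_H$ and $p(E)>0$, then $p(\cdot|E)\in\mathcal M_E$.

For a gamble $f$ vanishing outside $E$,
$$E_q[f]>0\text{ for all }q\in\mathcal M_E\quad\Longrightarrow\quad f\in P. \tag{1}$$
Indeed, the bipolar theorem puts $f-\varepsilon1_E$ in the closure of $P_E$ for some $\varepsilon>0$, so $f$ dominates a member of $P_E$. When $P$ is closed, nonnegative expectations suffice in (1).

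### 2.2 Modules

A nonempty event $E$ is a *module* of $P$ if, for every $f\in P$, there is a constant $\alpha$ such that
$$(f-\alpha)1_E\in P\qquad\text{and}\qquad \alpha1_E+f1_{\Omega\setminus E}\in P.$$
We call this *splitting $f$ on $E$*. The first gamble is the *local piece* and the second is the *remainder*. Singletons and $\Omega$ are modules. A gamble can be split successively on several disjoint modules.

Two facts will be used for events $E\subseteq H$.

**M1.** If $E$ is a module of $P$, it is a module of $P_H$. The converse holds when $H$ is a module of $P$.

The first assertion is immediate. For the second, split on $H$ and then split the local piece on $E$.

**M2.** If $E$ is a module, $p\in\mathcal M_H$ and $q\in\mathcal M_E$, then $p(E)q+p1_{H\setminus E}\in\mathcal M_H$.

We call this *substituting $q$ on $E$*. After the substitution, a local piece has nonnegative expectation and a remainder keeps its expectation, which proves M2.

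**Theorem 1** *Let $E,F$ be modules of a cone $P$ with $E\cap F\ne\emptyset$. Suppose that $\mathcal M_{E\cup F}$ has a strictly positive member. Then $E\cap F$ and $E\cup F$ are modules, and $P_{E\cup F}=P_E+P_F$.*

**Proof.-** The nested case is trivial. So assume that $G=E\cap F$, $E'=E\setminus F$ and $F'=F\setminus E$ are all nonempty. Put $H=E\cup F$ and fix a strictly positive $p^*\in\mathcal M_H$.

Write $(g,e,f)$ for the gamble that vanishes outside $H$ and has these restrictions to $G,E',F'$. Call it a *step* if the three restrictions are constant. Splitting any $h\in P$ on $E$, and then the remainder on $F$, gives
$$h=r+h',\qquad r\in P_E+P_F,\quad h'\in P,\quad h'1_H\text{ a step}. \tag{2}$$
To prove that $H$ is a module, it is thus enough to split such an $h'$ on $H$. To prove that $G$ is a module, it is enough by M1 to work in $P_E$.

*Case 1: $q(G)$ is not constant on $\mathcal M_E$, or not constant on $\mathcal M_F$.*

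By symmetry, assume the latter. Choose $p\in\mathcal M_H$ maximizing $t=p(E')$. Then $t\ge p^*(E')>0$. Substitute on $F$ a probability $q$ with $q(G)=\mu$. The result is still a maximizer, and it gives $E$ the mass $t+\mu(1-t)$. Its conditional on $E$ must maximize the probability of $E'$ over $\mathcal M_E$, since otherwise a substitution on $E$ would increase $t$. Hence $t/(t+\mu(1-t))$ takes the same value for two different $\mu$, which forces $t=1$.

So $\mathcal M_H$ has a member concentrated on $E'$. Comparing it with $p^*$ shows that $q(G)$ is not constant on $\mathcal M_E$ either. By the same argument, some $p'\in\mathcal M_H$ is concentrated on $F'$.

Split $(g,e,f)\in P$ on $F$, obtaining $(g-\alpha,0,f-\alpha)$ and $(\alpha,e,\alpha)$. The $p'$-expectation of the remainder gives $\alpha\ge0$, so $(g,0,f)\in P$. If $f=0$, the $p'$-expectation of the local piece also gives $\alpha\le0$. In that case $(g,0,0)$ and $(0,e,0)$ belong to $P$. Together with the symmetrical statements, this yields
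$$P_H=P_G+P_{E'}+P_{F'}. \tag{3}$$
Therefore $P_H=P_E+P_F$, and $G$ is a module of $P_E$ with splitting constant $0$.

Let $h'$ be as in (2), and let $c$ be its minimum on $H$. Split $h'$ on $E$ and then the remainder on $F$. By (3) both local pieces are nonnegative, so the final remainder is at most $c$ on $H$. Raising it shows that $c1_H+h'1_{\Omega\setminus H}\in P$. As $(h'-c)1_H\ge0$, this splits $h'$ on $H$.

*Case 2: $q(G)=\lambda$ throughout $\mathcal M_E$ and $q(G)=\mu$ throughout $\mathcal M_F$.*

Here $\lambda=p^*(G|E)$ and $\mu=p^*(G|F)$ lie in $(0,1)$. Call $m(s)=E_{p^*}[s]$ the mean of a step $s$. Steps in $P$ have nonnegative mean. We need three facts.

(i) *A step $s$ with positive mean belongs to $P_E+P_F$. If $P$ is closed, mean zero also suffices.*

Divide the value of $s$ on $G$ so that $s$ becomes the sum of a step supported in $E$ and a step supported in $F$, each of mean $m(s)/2$. The first has expectation $m(s)/(2p^*(E))$ under every member of $\mathcal M_E$, and similarly for the second. Now apply (1).

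(ii) *If $P$ is pointed, every nonzero step in $P$ has positive mean.*

Suppose that a nonzero step $s\in P$ has mean zero. Then all pieces obtained from it by repeated splitting have mean zero. It cannot be constant on both $E$ and $F$, so assume by symmetry that it is not constant on $E$. Its local piece on $E$ is then $(a,b,0)$ with $a\ne0$. Splitting this on $F$ gives $(a-\alpha,0,-\alpha)$ and $(\alpha,b,\alpha)$, where $\alpha=\mu a\ne0$. Splitting these two on $E$ gives remainders $(\beta,\beta,-\alpha)$ and $(\gamma,\gamma,\alpha)$. Their sum $(\beta+\gamma)1_E$ has mean zero, so it is $0$. This contradicts pointedness.

(iii) *If $s\in P$ is a nonzero step and $u$ is a step of mean zero, then $s+u\in P_E+P_F$.*

This follows from (i) and (ii).

Equation (2) and fact (iii), with $u=0$, give $P_H=P_E+P_F$.

Next take $(g,e,0)\in P$ and split it on $F$ into $\varphi=(g-\alpha,0,-\alpha)$ and $\psi=(\alpha,e,\alpha)$. If $\alpha=0$, this is already a splitting on $G$. Otherwise, splitting $\varphi$ or $\psi$ on $E$ leaves a nonzero step as remainder. The step $u=(\alpha-\alpha/\mu,0,\alpha)$ has mean zero, so (iii) gives
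$$\varphi+u=(g-\alpha/\mu,0,0)\in P,\qquad \psi-u=(\alpha/\mu,e,0)\in P.$$
Thus $G$ is a module.

Finally let $h'$ be as in (2). If it is constant on $H$, there is nothing to prove. Otherwise, splitting on $E$ or on $F$ gives $h'=s+h''$, with $h''\in P$ and $s\in P$ a nonzero step. Put $c=m(h''1_H)$ and $\varepsilon=m(s)/2$.

Replacing the values of a member of $P$ on $E$ by their $p^*$-average keeps it in $P$, because a splitting constant cannot exceed this average. The same holds on $F$. Apply these two operations alternately to $h''$. After the first one there are at most two values on $H$, and each further round multiplies their difference by $(1-\lambda)(1-\mu)$. The mean is preserved, so the values on $H$ converge to $c$. Consequently
$$k=(c+\varepsilon)1_H+h'1_{\Omega\setminus H}\in P.$$
For $\varepsilon>0$ this follows by raising an iterate. For $\varepsilon=0$, fact (ii) shows that $P$ is not pointed, so it is closed and we pass to the limit. The step $h'-k$ has mean $\varepsilon$, so it belongs to $P$ by (i). This splits $h'$ on $H$. ■

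Induction gives the following consequence.

**Corollary 1** *Let $E_1,\dots,E_n$ be modules contained in an event $H$ for which $\mathcal M_H$ has a strictly positive member. Their intersection, if nonempty, is a module. If each $E_i$ with $i>1$ meets an earlier one, their union is a module, with cone $P_{E_1}+\dots+P_{E_n}$.*

In a full cone we can always take $H=\Omega$.

### 2.3 Uniform Sets

Let $E\subseteq\Omega_V$ be nonempty, and put $E_x=(\{x\}\times E)\cap\Omega_{X,V}$. We say that $x$ is *compatible* with $E$ if $E_x\neq\emptyset$. The set $E$ is *$X$-uniform* if the following hold.

**U1.** $E_x$ is a module of $P(X,V)$ for every compatible $x$.

**U2.** For each gamble $g$ on $\Omega_V$, the condition $1_{E_x}g\in P$ holds for all compatible $x$ or for none.

In this case $E_x=\{x\}\times E$ for every compatible $x$. To see this, apply U2 to $g=-1_v$ with $v\in E$. The gamble $1_{E_x}g$ belongs to $P$ exactly when $(x,v)\notin\Omega_{X,V}$, and this fails for at least one compatible $x$.

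**Lemma 1**

*(a) If $E$ is $(X,W)$-uniform, it is $X$-uniform, and $1_{E_x}g\in P\Leftrightarrow1_{E_{x,w}}g\in P$ for compatible $(x,w)$. In particular, an $X$-uniform set $E$ is a module of $P(V)$, and $1_Eg\in P\Leftrightarrow1_{E_x}g\in P$ for compatible $x$.*

*(b) Let $F$ be a nonempty subset of an $X$-uniform set $E$. If $F$ is a module of $P(V)$, or if $F_x$ is a module of $P(X,V)$ for one compatible $x$, then $F$ is $X$-uniform.*

*(c) If the cylinder over $E$ in $\Omega_{Y,V}$ is $X$-uniform, so is $E$.*

*(d) If $P$ is full, the union of two $X$-uniform sets that meet is $X$-uniform. The maximal $X$-uniform sets then partition $\Omega_V$.*

**Proof.-** For (a), fix a compatible $x$ and $f\in P(X,V)$. Split $f$ on the nonempty sets $E_{x,w}$, with constants $\alpha_w$, and let $\alpha=\max_w\alpha_w$. By U2, every $1_{E_{x,w}}(f-\alpha)$ belongs to $P$, and so does their sum $1_{E_x}(f-\alpha)$. Raising the remainder to $\alpha$ on $E_x$ completes a splitting on $E_x$.

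If $f=1_{E_x}g$, this remainder is $\alpha1_{E_x}$. So $\alpha\ge0$ and $1_{E_{x,w}}g\in P$. The converse follows from U2 by summing over $w$. This equivalence gives U2 for $X$. The particular case is obtained by dropping the whole group of variables.

For (b), part (a) identifies the cone of $E$ with that of each nonempty $E_x$. By M1, if one of $F$ and the nonempty sets $F_x$ is a module, all of them are. Condition U2 is inherited from $E$.

For (c), splitting a gamble that does not depend on $Y$ on such a cylinder gives two pieces that do not depend on $Y$. Again U2 is inherited.

For (d), let the sets be $E$ and $F$. They share a point, so they have the same compatible values. By Theorem 1, $E_x\cup F_x$ is a module whose cone is the sum of the two cones. By U2 this sum does not depend on the compatible $x$. The last assertion follows because singletons are $X$-uniform. ■

### 2.4 Epistemic Irrelevance

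We recall three meanings of "$X$ is irrelevant to $Y$ given $Z$".

*Weak irrelevance* means $\mathcal D(Y|x,z)=\mathcal D(Y|z)$ for all $x,z$.

*Regular irrelevance* [4] means that, for every non-null $(x,z)$ and every gamble $g$ on $U_Y$,
$$\inf\{E_p[g|x,z]:p\in\mathcal M,\ p(x,z)>0\}=\inf\{E_p[g|z]:p\in\mathcal M,\ p(z)>0\}.$$

*Strong irrelevance* [12], written $I(X,Y|Z)$, means that $\mathcal D^0(X,Y,Z)$ is exactly the set of sums
$$h+\sum_{x,z}1_{x,z}\,g_{x,z},\qquad h\in\mathcal D^0(X,Z),\quad g_{x,z}\in\mathcal D(Y|z)\cup\{0\}. \tag{4}$$

**Lemma 2** *$I(X,Y|Z)$ holds if and only if every set $U_Y\times\{z\}$ is $X$-uniform for $\mathcal D^0$.*

**Proof.-** Assume $I(X,Y|Z)$. By (4), every event $\{x,z\}$ is a module. Suppose that $1_{x,z}g$ has the form (4). At every other pair $(x',z')$, the gamble $g_{x',z'}$ is the constant $-h(x',z')$, so $h(x',z')\le0$. Coherence forces $h(x,z)\ge0$, and hence $g\in\mathcal D(Y|z)\cup\{0\}$. Conversely, $1_{x,z}g$ has the form (4) for every such $g$. This proves U2.

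Now assume uniformity. By Lemma 1(a), the cone of $\{x,z\}$ is $\mathcal D(Y|z)\cup\{0\}$. So all the sums (4) belong to $\mathcal D^0$, and splitting on all the events $\{x,z\}$ puts any member of $\mathcal D^0(X,Y,Z)$ in that form. ■

The new relation replaces the singletons $\{z\}$ by the cells of a partition.

**Definition.** For a cone $P$, we write $I_P(X,Y|Z)$ if $\Omega_Z$ has a partition whose cells, regarded as cylinders in $\Omega_{Y,Z}$, are $X$-uniform. We denote this relation by $I^0$ when $P=\mathcal D^0$ and by $I^a$ when $P=\mathcal D^a$.

Let $S(Z)$ be the cell containing $Z$. The definition says that the joint model is generated by its marginal on $(X,S(Z))$ and by information about $(Y,Z)$ given $S(Z)$ that does not depend on $X$. Thus $S(Z)$ acts as a sufficient statistic for $X$.

**Theorem 2** *For every coherent set, $I$ implies $I^0$, which implies weak irrelevance. Also $I$ implies $I^a$, which implies regular irrelevance. If $\mathcal M=\{p\}$, then $I^a$ is conditional independence under $p$.*

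**Proof.-** Lemma 2 gives $I\Rightarrow I^0$. If $I_P(X,Y|Z)$ holds, Lemma 1(a), applied to the cell containing $z$, gives
$$1_{x,z}g\in P\iff1_zg\in P\qquad\text{for }(x,z)\in\Omega_{X,Z}.$$
For $\mathcal D^0$ this is weak irrelevance. For $\mathcal D^a$, applying it to $g-\alpha$ for all constants $\alpha$ gives regular irrelevance.

Next assume $I(X,Y|Z)$ and fix a non-null $(x,z)$. Put $v(g)=\sup\{\alpha:g-\alpha\in\mathcal D(Y|z)\}$. Let $f$ be a gamble on $U_{X,Y,Z}$ with nonnegative expectation throughout $\mathcal M$, and put $\alpha=v(f(x,\cdot,z))$.

For $\varepsilon>0$ we have $f+\varepsilon\in\mathcal D$ by (1), and its splitting constant on $\{x,z\}$ is at most $\alpha+\varepsilon$. So $\mathcal D^0$ contains the gamble equal to $\alpha+\varepsilon$ on $\{x,z\}$ and to $f+\varepsilon$ elsewhere. It also contains $1_{x,z}(f-\alpha+\varepsilon)$. Letting $\varepsilon\to0$ proves U1 for $\mathcal D^a$.

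Taking $f=1_{x,z}g$ shows that $1_{x,z}g\in\mathcal D^a$ implies $v(g)1_{x,z}\in\mathcal D^a$, and hence $v(g)\ge0$. Conversely, $v(g)\ge0$ gives $1_{x,z}(g+\varepsilon)\in\mathcal D$ for all $\varepsilon>0$, so $1_{x,z}g\in\mathcal D^a$. The condition $v(g)\ge0$ does not involve $x$. This proves U2, and so $I^a(X,Y|Z)$.

If $\mathcal M=\{p\}$, regular irrelevance is conditional independence. Conversely, every nonempty event is then a module, with the conditional expectation as splitting constant. Conditional independence is U2 for the partition into singletons. ■

## 3 Semigraphoid Axioms

For a relation $R$, we name the direct properties as in [12].

**Redundancy.-** $R(\emptyset,Y|Z)$

**Decomposition.-** $R(X,(W,Y)|Z)\Rightarrow R(X,Y|Z)$

**Weak Union.-** $R(X,(W,Y)|Z)\Rightarrow R(X,Y|(W,Z))$

**Contraction.-** $R(X,W|Z)$ and $R(X,Y|(W,Z))\Rightarrow R(X,(W,Y)|Z)$

**Intersection.-** $R(X,Y|(W,Z))$ and $R(W,Y|(X,Z))\Rightarrow R((X,W),Y|Z)$

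Redundancy is the statement $R(Z,Y|Z)$ with the repeated variables removed from the first argument. The reverse properties are obtained by exchanging the first two arguments everywhere.

Moral's theorem [12, Theorem 3] states that, for every coherent set, $I$ has reverse redundancy, both decompositions, reverse weak union, both contractions and direct intersection. Our main result is the following.

**Theorem 3** *Let $P$ be a full cone on $\Omega$. Then $I_P$ satisfies the direct and reverse versions of redundancy, decomposition, weak union and contraction. If $\Omega=U$, it also satisfies both versions of intersection.*

*In particular, $I^0$ has all ten properties when $\mathcal D$ has no null states, and $I^a$ has the eight semigraphoid properties for every coherent $\mathcal D$.*

**Proof.-** We identify the cells of a partition with the corresponding cylinders.

For direct redundancy, use the partition with one cell. For reverse redundancy, $I_P(X,\emptyset|Z)$, use the partition into singletons.

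Direct decomposition is Lemma 1(c), and reverse decomposition is Lemma 1(a).

For direct weak union, a partition of $\Omega_{W,Y,Z}$ into cylinders over $Z$ is also a partition into cylinders over $(W,Z)$. The same uniform sets therefore serve.

For reverse weak union, assume $I_P((X,W),Y|Z)$. For each cell $S$, consider the nonempty sets $S_w\subseteq\Omega_{W,Y,Z}$. The nonempty events $S_{x,w}$ are modules whose cones do not depend on $x$. So the sets $S_w$ are $X$-uniform, and they give $I_P(X,Y|(W,Z))$.

For direct contraction, assume $I_P(X,W|Z)$ with partition $\mathcal S$, and $I_P(X,Y|(W,Z))$ with partition $\mathcal T$. By Lemma 1(c), the cells of both partitions are $X$-uniform in $\Omega_{W,Z}$. Let $H$ be a maximal $X$-uniform subset of $\Omega_{W,Z}$. By Lemma 1(d), it is a union of cells of $\mathcal S$, and so a cylinder over $Z$. It is also a union of cells of $\mathcal T$. It suffices to show that $H$ remains $X$-uniform in $\Omega_{W,Y,Z}$.

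Fix a compatible $x$, and let $f\in P(X,W,Y,Z)$. Split $f$ on all the nonempty sets $T_{x'}$, for $T\in\mathcal T$ and $x'\in U_X$. The remainder does not depend on $Y$, so it can be split on $H_x$. Each resulting piece is supported in $H_x$ or is constant on $H_x$. Grouping the pieces proves U1.

The value $x$ is compatible with every cell $T\subseteq H$. Splitting on these cells shows that $1_{H_x}g\in P$ if and only if there are constants $\alpha_T$ with
$$1_{T_x}(g-\alpha_T)\in P\ \text{ for all }T\subseteq H,\qquad \sum_{T\subseteq H}\alpha_T1_{T_x}\in P.$$
The first conditions do not depend on $x$, because the cells $T$ are uniform. The last does not depend on $x$, because $H$ is uniform in $\Omega_{W,Z}$. This proves U2.

For reverse contraction, assume $I_P(X,Y|Z)$ with partition $\mathcal S$, and $I_P(W,Y|(X,Z))$ with partition $\mathcal T$. We must prove $I_P((X,W),Y|Z)$. Fix $z_0$ in a cell $S\in\mathcal S$. For each $x$ compatible with $S$, put
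$$T(x)=\{z\in S:(x,z)\text{ and }(x,z_0)\text{ lie in the same cell of }\mathcal T\},$$
and let $C=\bigcap_xT(x)$. As $z_0$ varies, the sets $C$ partition $\Omega_Z$.

The cells of $\mathcal T$ are modules of $P(X,Y,Z)$, by Lemma 1(a). The event $X=x,\ Z\in T(x)$ is the intersection of one of them with $S_x$, so it is a module by Theorem 1. By Lemma 1(b) and (a), $T(x)$ is a module of $P(Y,Z)$. Hence so is $C$, and Lemma 1(b) makes $C$ an $X$-uniform set.

For compatible $x$, the event $C_x$ is now a module of $P(X,Y,Z)$ contained in a cell of $\mathcal T$. By Lemma 1(b) it is $W$-uniform. Thus every nonempty $C_{x,w}$ is a module of $P(X,W,Y,Z)$, and for gambles $g$ on $\Omega_{Y,Z}$,
$$1_{C_{x,w}}g\in P\iff1_{C_x}g\in P\iff1_Cg\in P.$$
So $C$ is $(X,W)$-uniform, as required.

From now on let $\Omega=U$.

For reverse intersection, assume $I_P(X,Y|(W,Z))$ and $I_P(X,W|(Y,Z))$. By Lemma 1(d), a maximal $X$-uniform subset of $U_{W,Y,Z}$ is a union of cells of either partition. It is thus closed under changes of $y$ and under changes of $w$, so it is a cylinder over $Z$. These maximal sets give $I_P(X,(W,Y)|Z)$.

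For direct intersection, assume $I_P(X,Y|(W,Z))$ with partition $\mathcal S$, and $I_P(W,Y|(X,Z))$ with partition $\mathcal T$. Fix $z_0$. Let $S(w)$ be the set of $z$ such that $(w,z)$ and $(w,z_0)$ lie in the same cell of $\mathcal S$, and define $T(x)$ from $\mathcal T$ in the same way. Put
$$T^*=\bigcap_xT(x),\qquad C=T^*\cap\bigcap_wS(w).$$
The sets $C$ again partition $U_Z$.

Write $[x,w,A]$ for the event $X=x,\ W=w,\ Z\in A$, considered in $P(X,W,Y,Z)$. If $A\subseteq S(w)$, then changing $x$ preserves both its cone and its being a module, by U2 and Lemma 1(b). If $A\subseteq T(x)$, the same is true of changing $w$.

The event $[x,w,S(w)\cap T(x)]$ is the intersection of two modules, so it is a module. Hence so is $[x',w,S(w)\cap T(x)]$ for every $x'$. Intersecting over $x$ gives the module $[x',w,S(w)\cap T^*]$. Since $T^*\subseteq T(x')$, the event $[x',w',S(w)\cap T^*]$ is a module for every $w'$. Intersecting over $w$ shows that $[x',w',C]$ is a module. Its cone depends on neither $x'$ nor $w'$, because $C$ is contained in every $S(w)$ and every $T(x)$. So $C$ is $(X,W)$-uniform. ■

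Theorems 2 and 3 have a consequence that does not mention the new relations.

**Corollary 2** *Start from any strong irrelevances of a coherent set $\mathcal D$. Every statement derived from them by the eight semigraphoid properties is a regular irrelevance of $\mathcal D$. If $\mathcal D$ has no null states, every statement derived by the ten graphoid properties is a weak irrelevance of $\mathcal D$.*

For reverse intersection the conclusion can be kept strong, and a local hypothesis suffices.

**Theorem 4** *Suppose that $I(X,Y|(W,Z))$ and $I(X,W|(Y,Z))$, and that none of the sets $\mathcal D(Y|w,z)$ and $\mathcal D(W|y,z)$ has a null value. Then $I(X,(W,Y)|Z)$. In particular, $I$ satisfies reverse intersection when $\mathcal D$ has no null states.*

**Proof.-** Work in $\mathcal D^0(X,W,Y,Z)$ and put $H=\{x,z\}$. This event is partitioned by the modules $\{x,w,z\}$, and also by the modules $\{x,y,z\}$. The credal set of each of these modules has a strictly positive member.

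Start with any member of $\mathcal M_H$. Substitute strictly positive probabilities on all the modules of the first partition, and then on all those of the second. By M2, the result is a strictly positive member of $\mathcal M_H$.

Each module of one partition meets every module of the other. By Corollary 1, $H$ is a module whose cone is the sum of their cones. This sum does not depend on $x$, and Lemma 2 applies.

The last assertion follows by conditioning a strictly positive member of $\mathcal M$. ■

The following examples use binary variables. The first shows that neither of the earlier concepts could replace $I^0$ in Theorem 3.

**Example 1** Let $f=1$ when $W=Y$ and $f=-1$ otherwise.

First let $\mathcal D$ be the natural extension of $1_{X=0}f$. All the sets $\mathcal D(W)$, $\mathcal D(W|x)$, $\mathcal D(Y|w)$ and $\mathcal D(Y|x,w)$ are vacuous. But $f$ is desirable given $X=0$ and not given $X=1$. So weak irrelevance fails direct contraction.

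Now let $\mathcal D$ be the natural extension of both $1_{X=0}f$ and $1_{X=1}f$. Then $I(X,(W,Y)|\emptyset)$ holds. The marginal on $(X,W)$ and the sets $\mathcal D(Y|w)$ are vacuous, although $f\in\mathcal D$. So $I(X,Y|W)$ and $I(\emptyset,Y|W)$ fail, and strong irrelevance has neither direct weak union nor direct redundancy.

Both credal sets contain the uniform distribution, so there are no null states.

The next two examples apply to every relation lying between strong and weak irrelevance.

**Example 2** Let $\mathcal D$ be the natural extension, on $U_{X,Y}$, of $h=1_{X=0}-1_{X=1}$. There are no null states, and $I(X,Y|\emptyset)$ holds. The gamble $h$ is desirable, whereas each $\mathcal D(X|y)$ is vacuous. So $Y$ is not weakly irrelevant to $X$, and no such relation is symmetrical.

**Example 3** Let $p$ be concentrated on $W=Y$, with $p(x,y)=3/8$ for $x=y$ and $p(x,y)=1/8$ otherwise. Let $\mathcal D$ consist of the gambles with positive expectation and the nonzero nonnegative gambles.

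Each event $\{x,w\}$ is a module. For $f\ge0$ use the constant $0$, and for $E_p[f]>0$ use a constant slightly below $E_p[f|x,w]$. Its cone is $\{g:g(w)>0\text{ or }g\ge0\}$, which does not depend on $x$. Hence $I(X,Y|W)$, and likewise $I(X,W|Y)$. But $\mathcal D(Y|x)$ depends on $x$. So, when null states are allowed, no such relation satisfies reverse intersection.

## 4 The Symmetrical Version

Write $J(X,Y|Z)$ when both $I(X,Y|Z)$ and $I(Y,X|Z)$ hold. This relation needs no hypothesis about null states, because it excludes them wherever they would matter.

**Theorem 5** *Let $\mathcal D$ be any coherent set, and let every variable have at least two values. For nonempty groups $X,Y,W$, the relation $J$ satisfies symmetry, decomposition, weak union, contraction and intersection.*

**Proof.-** We first show that if $J(X,Y|Z)$ holds, then none of $\mathcal D(X|z)$, $\mathcal D(Y|z)$ and $\mathcal D(X,Y|z)$ has a null value.

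Suppose that $y_0$ is null for $\mathcal D(Y|z)$. For $g\in\mathcal D(X|z)$, the gamble $1_{y_0,z}g$ is desirable. Splitting it on the modules $\{x,z\}$ gives constants $\alpha_x$ with
$$g(x)1_{y_0}-\alpha_x\in\mathcal D(Y|z)\cup\{0\}.$$
As $y_0$ is null, $\alpha_x\le0$. The remainder $\sum_x\alpha_x1_{x,z}$ belongs to $\mathcal D^0$, so all the $\alpha_x$ vanish. It follows that $g\ge0$. Thus $\mathcal D(X|z)$ is vacuous.

Now take $g\in\mathcal D(Y|z)$ and any $x_0$, and split $1_{x_0,z}g$ on the modules $\{y,z\}$. The constants satisfy $g(y)1_{x_0}-\beta_y\ge0$ on $U_X$. Evaluating at a value other than $x_0$ gives $\beta_y\le0$. As before, all the constants vanish and $g\ge0$. So $\mathcal D(Y|z)$ is vacuous and has no null value, a contradiction.

By symmetry, $\mathcal D(X|z)$ has no null value either. Take strictly positive members of the two credal sets. Splitting on the modules $\{x,z\}$ shows that their product lies in the credal set of $\mathcal D(X,Y|z)$. This proves the claim.

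Symmetry holds by definition. Decomposition and contraction follow from their direct and reverse versions in Moral's theorem.

For weak union, assume $J(X,(W,Y)|Z)$. Reverse weak union gives $I(Y,X|(W,Z))$. For the other direction, work in $\mathcal D^0(X,W,Y,Z)$, fix $x,w,z$, and choose $x'\ne x$. By the claim, Corollary 1 applies inside the event $\{z\}$. The module $\{x',z\}$ meets each of the modules $\{w,y,z\}$, so $\{x',z\}\cup\{w,z\}$ is a module. Its intersection with the module $\{x,z\}$ is $\{x,w,z\}$, which is therefore a module. Its cone does not depend on $x$, because $I(X,(W,Y)|Z)$ holds. Lemma 2 gives $I(X,Y|(W,Z))$.

For intersection, assume $J(X,Y|(W,Z))$ and $J(X,W|(Y,Z))$. Direct intersection in Moral's theorem gives $I((W,Y),X|Z)$. The claim supplies the hypothesis of Theorem 4, which gives $I(X,(W,Y)|Z)$. ■

## 5 Conclusions

Direct weak union and contraction are compatible with epistemic irrelevance. On finite spaces without null states, requiring strong irrelevance only given a statistic of the conditioning variable yields all the graphoid properties except symmetry. For arbitrary coherent sets, the same construction on the credal set yields the eight semigraphoid properties.

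With null states, Theorem 3 does not replace Moral's theorem. The relation $I^a$ says nothing about conditioning on null events and, like stochastic independence, it can fail intersection. Examples 2 and 3 show that a relation between strong and weak irrelevance can have neither symmetry nor reverse intersection on all coherent sets. We leave open whether one exists with the other nine properties.
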